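# The Price of Hierarchy in the Composition of Bisimulation Functions

Claude

*Autonomous unpublished manuscript*

*Technical Note, January 2027*

**Abstract.** A bisimulation function for a network can be obtained from one small gain test on all its subsystems. It can also be built in stages, each module being summarized by one function, one decay rate and its gains. We determine, up to universal constants, the worst-case loss of admissible coupling strength in the second approach, when the hierarchy is chosen freely and at most $k$ modules are composed at a time. The loss factor has order $1+k(\kappa^{1/k}-1)$, where $\kappa$ is the ratio of the largest to the smallest decay rate of the subsystems. It does not depend on the number of subsystems. For pairwise composition it has order $\sqrt\kappa$, and it is at most $3$ when the rates are equal. For linearly coupled subsystems of dimension at most $d$ that contract in the Euclidean norm, we make the same comparison with a test that accounts for signs. The loss then has order $1+k(\kappa^{1/k}-1)+\log d$; the upper bound uses the solution of the Kadison–Singer problem.

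## 1 Introduction

A large dynamical system is seldom assembled in one go. Components are grouped into modules, modules into larger modules, and each level sees only a short summary of the level below. One would like the analysis of the system to follow the same pattern.

Bisimulation functions [1] provide such a summary, since they bound the distance between two trajectories by means of a decay rate and an input gain. Girard [2] proved that two subsystems with rates $\lambda_1,\lambda_2$ and gains $\gamma_1,\gamma_2$ can be composed when $\gamma_1\gamma_2<\lambda_1\lambda_2$. He also observed that an interconnection can serve as a component of the next one. Alternatively, one can treat all subsystems at once, through the condition $\rho(\Lambda^{-1}\Gamma)<1$ on the matrices of rates and gains. We call this the flat test. Tests of this kind are known for ISS-Lyapunov functions [3], simulation functions [4] and incremental detectability [5].

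Hierarchical tests have been developed with Lyapunov functions [6], logarithmic norms [7, 8] and, recently, gain and phase bounds [9]. These works give sufficient conditions for a given decomposition. To our knowledge, the following question has not been considered: *if a network passes the flat test, how much must its couplings be weakened so that some hierarchy of compositions succeeds?*

In this note, we answer it up to universal constants. Each level of a hierarchy uses up part of the decay rate, so one may expect a loss that grows with the number $m$ of subsystems. This does happen when the hierarchy is prescribed: every binary hierarchy loses a factor $\frac12\ln m$ on some chain of identical subsystems. When the hierarchy is chosen for the network, the dependence on $m$ disappears. For the flat test above, only the spread $\kappa$ of the rates matters, and composing at most $k$ modules at a time costs a factor of order $1+k(\kappa^{1/k}-1)$. This decreases from order $\sqrt\kappa$ to order $1+\ln\kappa$ as $k$ grows, and no further.

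The upper bounds use two tools from other fields. One is the maximum cut argument, familiar from graph decomposition [10] and the paving of nonnegative matrices [11]. The other is the multi-paving theorem of Ravichandran and Srivastava [12], which extends the solution of the Kadison–Singer problem [13]. The main lower bound holds for an RC ladder, whatever bisimulation functions are chosen for its modules.

We first describe hierarchies and the certificates they carry. We then construct good hierarchies, prove the matching obstructions, and combine the two.

## 2 Hierarchical Modelling of Dynamical Systems

Let us consider a network of $m\ge2$ subsystems
$$\Sigma_i:\ \dot x_i=f_i(x,w_i),\qquad i=1,\dots,m,$$
where $x=[x_1,\dots,x_m]$, $x_i\in\mathbb R^{d_i}$, $w_i$ is an external input and $f_i$ is locally Lipschitz. A *module* is a nonempty set $S\subseteq\{1,\dots,m\}$. It defines a system with state $x_S=(x_i)_{i\in S}$, whose inputs are $w_S$ and the states $x_{S^c}$ of the other subsystems.

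**Definition 1.** A *$k$-hierarchy* is a rooted tree of modules. Its root is $\{1,\dots,m\}$, its leaves are the singletons, and each module that is not a leaf is partitioned by its children, of which there are between $2$ and $k$.

We write $\delta x=x-x'$ and $\delta w=w-w'$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the spectral radius by $\rho$. For a matrix $A$, the block with rows in $S$ and columns in $T$ is $A_{ST}$.

## 3 Hierarchical Composition of Bisimulation Functions

### 3.1 Bisimulation functions and certificates

We adapt the definition of [2] in two ways. Each module may use its own norm. Also, smoothness is replaced by local Lipschitz continuity, because a function that dominates $\|x-x'\|$ cannot be differentiable at a point where it vanishes. Accordingly,
$$\dot V=\limsup_{t\downarrow0}\frac{V\big(x_S+tf_S(x,w),\,x'_S+tf_S(x',w')\big)-V(x_S,x_S')}{t}.$$

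**Definition 2.** Let $|\cdot|_S$ be a norm on the states of $S$. A locally Lipschitz function $V_S(x_S,x_S')\ge|\delta x_S|_S$ is a *bisimulation function of rate* $\lambda_S>0$ if, for some $\gamma\ge0$ and all $x,x',w,w'$,
$$\dot V_S\le-\lambda_SV_S+\gamma\big(\|\delta x_{S^c}\|+\|\delta w_S\|\big).$$

**Definition 3.** Let $P$ be partitioned into modules $S_1,\dots,S_j$, $j\ge2$, each with a norm, a bisimulation function and a rate. A *composition step* is a nonnegative matrix $G=(g_{ab})$ with zero diagonal such that
$$\dot V_{S_a}\le-\lambda_{S_a}V_{S_a}+\sum_{b}g_{ab}|\delta x_{S_b}|_{S_b}\qquad\text{whenever }\delta x_{P^c}=0,\ \delta w=0.$$
The step *yields the rate* $\lambda>0$ if all eigenvalues of $G-\operatorname{diag}(\lambda_{S_a})$ have real part at most $-\lambda$.

A *certificate* on a hierarchy gives every module a norm, a bisimulation function and a rate. The rate of each module that is not a leaf must be yielded by a step on its children.

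For $j=2$, a step yields a positive rate exactly when $g_{12}g_{21}<\lambda_{S_1}\lambda_{S_2}$, which is the condition of [2]. The definition leaves the functions $V_S$ free, and this strengthens our lower bounds. Our constructions only use sums, as in [2], and square roots of sums of squares.

We consider two classes of networks. In both, the subsystems have given rates $\lambda_i>0$, and $\Lambda$ is the diagonal matrix of these rates.

**Type A.** The subsystems have locally Lipschitz functions $V_i(x_i,x_i')\ge\|\delta x_i\|$ with
$$\dot V_i\le-\lambda_iV_i+\sum_{l\ne i}\gamma_{il}\|\delta x_l\|+\eta_i\|\delta w_i\|,$$
where $\gamma_{il},\eta_i\ge0$. The *loop gain* is $r=\rho(\Lambda^{-1}\Gamma)$, where $\Gamma=(\gamma_{il})$ has zero diagonal.

**Type B.** The subsystems have dimensions $d_i\le d$ and the form $\dot x_i=h_i(x_i,w_i)+\sum_{l\ne i}E_{il}x_l$. Here $h_i$ is Lipschitz in $w_i$, uniformly in $x_i$, and
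$$\langle\delta x_i,\,h_i(x_i,w_i)-h_i(x_i',w_i)\rangle\le-\lambda_i\|\delta x_i\|^2 .$$
The *loop gain* is $r=\|\Lambda^{-1/2}E\Lambda^{-1/2}\|$, where $E_{ii}=0$ and $\lambda_i$ is repeated $d_i$ times in $\Lambda$.

In both cases the flat test is $r<1$. It gives the bisimulation function $\sum_i\alpha_iV_i$, with suitable weights, for type A, and $\|\delta x\|$ for type B. The second test benefits from cancellations between couplings of different signs. For symmetric $E$, it holds exactly when both matrices $-\Lambda\pm E$ are Hurwitz.

For a module $S$, let $\bar\lambda(S)=\max_{i\in S}\lambda_i$ and $\kappa(S)=\bar\lambda(S)/\min_{i\in S}\lambda_i$. The *stiffness* of the network is $\kappa(\{1,\dots,m\})$.

**Definition 4.** The *price of hierarchy* $H^A_k(\kappa)$ is the infimum of the numbers $H>0$ such that every network of type A, of any size, with stiffness at most $\kappa$ and $r<1/H$, has a certificate on some $k$-hierarchy. The price $H^B_k(\kappa,d)$ is defined in the same way for type B.

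### 3.2 A Construction Result for Hierarchies

Let us fix $\bar r>r$. We first define a normalized coupling matrix $Q$, and a measure $\theta(P)$ of the coupling inside a module $P$.

For type A, set $\alpha^\top=\mathbf 1^\top(\bar rI-\Gamma\Lambda^{-1})^{-1}>0$ and
$$Q_{il}=\frac{\alpha_i\gamma_{il}}{\alpha_l\lambda_l},\qquad\theta(P)=\max_{l\in P}\sum_{i\in P}Q_{il}.$$
For type B, set $Q=\Lambda^{-1/2}E\Lambda^{-1/2}$ and $\theta(P)=\|Q_{PP}\|$. In both cases $\theta$ is nondecreasing under inclusion, and $\theta\le\bar r$.

**Lemma 1.** *Consider a hierarchy. For a leaf $i$, let $P_0\supset\dots\supset P_T=\{i\}$ be the path from the root, and let $j_t$ be the number of children of $P_t$. If*
$$c_i:=\sum_{t<T}(j_t-1)\,\theta(P_t)\,\kappa(P_{t+1})<1\qquad\text{for all }i,$$
*then the hierarchy carries a certificate.*

*Proof:* Let $\lambda_{\{i\}}=\lambda_i$. For a module $P$ with children $S_1,\dots,S_j$, let
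$$\lambda_P=\min_a\big(\lambda_{S_a}-(j-1)\theta(P)\bar\lambda(S_a)\big).\tag{1}$$
Since $\bar\lambda(P_{t+1})\le\kappa(P_{t+1})\lambda_i$, unrolling (1) gives $\lambda_P\ge\min_{i\in P}\lambda_i(1-c_i)>0$.

For type A, take $V_S=\sum_{i\in S}\alpha_iV_i$ and $|y|_S=\sum_{i\in S}\alpha_i\|y_i\|$. We prove by induction that
$$\dot V_S\le-\lambda_SV_S+\sum_{i\in S}\alpha_i\Big(\sum_{l\notin S}\gamma_{il}\|\delta x_l\|+\eta_i\|\delta w_i\|\Big).\tag{2}$$
It holds at the leaves. Assume it for the children of $P$. For $l\in S_b$ we have $\sum_{i\in S_a}\alpha_i\gamma_{il}\le\theta(P)\bar\lambda(S_b)\alpha_l$. Therefore $g_{ab}=\theta(P)\bar\lambda(S_b)$, $a\ne b$, defines a step. The column sums of $G-\operatorname{diag}(\lambda_{S_a})$ are at most $-\lambda_P$, so the step yields $\lambda_P$ by Gershgorin's theorem. Adding (2) over the children, and using $|\delta x_{S_b}|_{S_b}\le V_{S_b}$, gives (2) for $P$.

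For type B, take $V_S=|\delta x_S|_S=\|\delta x_S\|$. It is a bisimulation function of rate $\lambda_S$ as soon as
$$\big\langle\delta x_S,\ h_S(x_S,w_S)-h_S(x_S',w_S)+E_{SS}\delta x_S\big\rangle\le-\lambda_S\|\delta x_S\|^2.\tag{3}$$
This holds at the leaves. Assume it for the children of $P$. The numbers $g_{ab}=\theta(P)\sqrt{\bar\lambda(S_a)\bar\lambda(S_b)}$, $a\neq b$, bound $\|E_{S_aS_b}\|$, so they define a step. For every real vector $z$,
$$\sum_{a\ne b}g_{ab}z_az_b\le(j-1)\theta(P)\sum_a\bar\lambda(S_a)z_a^2 .$$
Hence the symmetric matrix $G-\operatorname{diag}(\lambda_{S_a})$ has all its eigenvalues at most $-\lambda_P$. Taking $z_a=\|\delta x_{S_a}\|$ gives (3) for $P$. $\blacksquare$

We now need hierarchies along which $\theta$ decreases geometrically. For type B we use the following result.

**Multi-paving theorem** [12, Theorem 1]. *Given $s$ Hermitian contractions of the same size with zero diagonal, and $\epsilon\in(0,1)$, there is a partition of the indices into at most $18s\epsilon^{-2}$ sets $X$ such that each of the matrices, restricted to each $X\times X$, has largest eigenvalue less than $\epsilon$.*

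**Lemma 2.** *Every module can be split down to singletons by a binary tree along each branch of which $\sum_t\theta(P_t)\le B\bar r$. Here $B=3$ for type A and $B=24+8\log_2d$ for type B.*

*Proof:* For type A, $Q$ is similar to $\Lambda^{-1}\Gamma$. Thus $\pi=(\bar rI-Q)^{-1}\mathbf 1$ is positive and $Q\pi\le\bar r\pi$. Give each pair $\{i,l\}$ the weight $Q_{il}\pi_l+Q_{li}\pi_i$. The total weight at $l$ is at most $2\bar r\pi_l$.

Split each module into two nonempty parts so as to maximize the weight of the cut. Each subsystem then keeps on its own side at most half of the weight it had in the module, since otherwise moving it would increase the cut. For a module $P$ at depth $t$ and $l\in P$, this gives $\pi_l\sum_{i\in P}Q_{il}\le2^{1-t}\bar r\pi_l$. Hence $\theta(P)\le\bar r\min(1,2^{1-t})$, and these bounds add up to $3\bar r$.

For type B, pad the blocks $Q_{il}$ with zeros to size $d\times d$. A module with $\theta(P)=0$ can be split arbitrarily, so let $\theta=\theta(P)>0$. For $1\le p,q\le d$, let $Q^{pq}$ be the matrix of the $(p,q)$ entries of the blocks $Q_{il}$, $i,l\in P$. It has zero diagonal and norm at most $\theta$. We apply the multi-paving theorem with $\epsilon=1/(4d)$ to the $4d^2$ matrices
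$$\pm\frac{Q^{pq}+(Q^{pq})^\top}{2\theta},\qquad\pm\frac{Q^{pq}-(Q^{pq})^\top}{2\sqrt{-1}\,\theta}.$$
We obtain at most $1152d^4$ sets $X$, on which $\|Q^{pq}_{XX}\|\le\theta/(2d)$ for all $p,q$. Therefore $\theta(X)\le\theta/2$. These sets can be separated by a binary tree of depth at most $12+4\log_2d$. We repeat the construction inside each of them, and sum the geometric series. $\blacksquare$

**Theorem 1.** *Let $k\ge2$ and $1\le j\le k$ be integers. A network of stiffness at most $\kappa$ has a certificate on some $k$-hierarchy in each of the following cases:*

1. *it is of type A and $r\,(j+2)\kappa^{1/j}<1$;*
2. *it is of type B and $r\,\big((j+2)\kappa^{1/j}+96+32\log_2d\big)<1$.*

*Proof:* Choose $\bar r>r$ satisfying the same inequality, and let $K=\kappa^{1/j}$. At the root, sort the subsystems by rate into $j$ classes $S$ with $\kappa(S)\le K$. Here and below, empty classes are dropped, and a split with only one nonempty class is skipped. This first split contributes at most $(j-1)K\bar r$ to each $c_i$.

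For type A, we split each class by Lemma 2, which contributes at most $3K\bar r$. Then $c_i\le(j+2)K\bar r<1$.

For type B, we first bisect the range of rates of each class at its geometric midpoint. We repeat this as long as the bound on $\kappa(S)$ exceeds $4$. The successive bounds are $K^{1/2},K^{1/4},\dots$, and each is at most half of the previous one. These splits thus contribute at most $2\sqrt K\,\bar r\le3K\bar r$. We finish with Lemma 2, which contributes at most $4B\bar r$. Again $c_i<1$.

In both cases, Lemma 1 applies. $\blacksquare$

Let us remark that, once the time scales have been separated, these hierarchies tend to place strongly coupled subsystems in *different* modules. Theorem 3 below shows that the opposite choice can be costly.

### 3.3 Obstructions to Hierarchical Composition

The next lemma holds for all choices of norms and bisimulation functions. Its proof includes a classical inequality on geometric symmetrization (see [14]).

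**Lemma 3.** *Consider a network $\dot x=Ax$ with $A$ symmetric. Every rate $\lambda_S$ of a module $S$ satisfies $\lambda_S\le-\lambda_{\max}(A_{SS})$. If a step on $S_1,\dots,S_j$ yields the rate $\lambda$, then for all $z\ge0$,*
$$\sum_{a\ne b}\|A_{S_aS_b}\|z_az_b\le\sum_a(\lambda_{S_a}-\lambda)z_a^2.\tag{4}$$

*Proof:* Take $x'=0$ and zero inputs to $S$. Then
$$|e^{tA_{SS}}y|_S\le V_S(e^{tA_{SS}}y,0)\le e^{-\lambda_St}V_S(y,0).$$
With $y=0$, this gives $V_S(0,0)=0$. With $y$ an eigenvector, it gives the first claim.

Next, evaluate the inequality of Definition 3 at $x'=0$, with $x$ equal to $v$ on $S_b$ and to zero elsewhere. Since $V_{S_a}(y,0)\ge|y|_{S_a}$, we get $|A_{S_aS_b}v|_{S_a}\le g_{ab}|v|_{S_b}$. Hence
$$g_{ab}g_{ba}\ge\rho(A_{S_aS_b}A_{S_bS_a})=\|A_{S_aS_b}\|^2.$$

For $c\ge\max_a\lambda_{S_a}$, the matrix $X=G-\operatorname{diag}(\lambda_{S_a})+cI$ is nonnegative and $\rho(X)\le c-\lambda$. Let $Y_{ab}=\sqrt{X_{ab}X_{ba}}$. For any $s>\rho(X)$, there are positive vectors $u,v$ with $Xu\le su$ and $X^\top v\le sv$. The Cauchy–Schwarz inequality gives $Y\sqrt{uv}\le s\sqrt{uv}$, the products and roots being taken entrywise. Thus $\rho(Y)\le c-\lambda$. As $Y$ is symmetric, $z^\top Yz\le(c-\lambda)\|z\|^2$, and (4) follows. $\blacksquare$

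We now construct a network on which the last step of every hierarchy fails. Fix $k\ge2$ and $\kappa>1$, and let
$$\Phi=k(\kappa^{1/k}-1)\ge\ln\kappa .$$
Choose an integer $L$ with $q:=\kappa^{1/L}\le1.1$, and an even integer $n\ge2$ with $(k\kappa)^{1/(n+1)}\le1.5$.

Take a ladder graph, that is, two paths of equal length joined by rungs, with adjacency matrix $C$. Every vertex of the upper path has rate $\kappa$. The rates along the lower path belong to $\{1,q,\dots,q^L\}$, and every word of length $n+1$ in these values occurs at consecutive vertices. The network has one scalar subsystem per vertex:
$$\dot x=\big(-\Lambda+\varepsilon\Lambda^{1/2}C\Lambda^{1/2}\big)x,\qquad\varepsilon>0.\tag{5}$$
It is of type A, with $V_i=|\delta x_i|$, and of type B, with $d=1$. In both cases $r=\varepsilon\|C\|\le3\varepsilon$. For $\varepsilon\le1/3$, the variables $\sqrt{\lambda_i}\,x_i$ are the voltages of an RC ladder with capacitances $1/\lambda_i$.

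**Theorem 2.** *Suppose that the whole network (5) is partitioned into at most $k$ modules, and that a step on these modules yields a positive rate. Then $\varepsilon\le24/\Phi$. If $k=2$, then also $\varepsilon\le\sqrt{q/\kappa}$.*

*Proof:* Let $\beta=1/\varepsilon$, and let $\mu_a$ be the smallest rate $\lambda_i$ in the module $S_a$. By Lemma 3, $\lambda_{S_a}\le\mu_a$. We call $e_i=\lambda_i/\mu_a\in[1,\kappa]$ the *excess* of a vertex $i\in S_a$.

For $a\ne b$, let $M_{ab}$ be the largest value of $\sqrt{e_ie_l}$ over the edges $\{i,l\}$ joining $S_a$ to $S_b$. Set $M_{ab}=0$ if there is no such edge or if $a=b$. Applying (4) to the vector $(z_a/\sqrt{\mu_a})$ gives $\varepsilon z^\top Mz\le\|z\|^2$ for $z\ge0$. Since $M$ is symmetric and nonnegative,
$$\|M\|\le\beta.\tag{6}$$
The ladder is connected, so some entry of $M$ is at least $1$, and $\beta\ge1$.

*Step 1: every excess is at most $\beta^2$.* By (6), a vertex of excess greater than $\beta^2$ has all its neighbours in its own module $S_a$. If there is such a vertex, then $S_a$ meets the upper path and $\kappa/\mu_a>\beta^2$. Every upper vertex of $S_a$ then has all its neighbours in $S_a$. So $S_a$ is the whole ladder, a contradiction.

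*Step 2: choice of an alphabet.* Let $1=\tau_1<\dots<\tau_p$, with $p\le k$, be the distinct values of the $\mu_a$, and let $\tau_{p+1}=q\kappa$. For $1\le s\le p$, define
$$\sigma_s=\tau_{s+1}/\tau_s,\qquad\nu_s=\sigma_s-1>0,\qquad\omega_s=\tau_{s+1}/q .$$
Then $\prod_s\sigma_s=q\kappa$, and each $\omega_s$ is one of the rates of the lower path. A vertex of rate $\omega_s$ lies in a module with $\mu_a\le\tau_s$. Its excess is thus at least $\sigma_s/q$, and Step 1 gives
$$\sigma_s\le q\beta^2.\tag{7}$$

Call two indices $s<t$ *far* if $\tau_{t+1}/\tau_s>q\beta^2$, and *near* otherwise. If they are far, vertices of rates $\omega_s$ and $\omega_t$ lie in different modules. Indeed, the second would otherwise have excess at least $\omega_t/\tau_s>\beta^2$.

This already settles the claim for $k=2$. If $p=1$, or if the two indices are near, then $q\kappa\le q\beta^2$. If they are far, an edge with rates $\omega_1,\omega_2$ gives $\beta\ge\sqrt{\sigma_1\sigma_2}/q=\sqrt{\kappa/q}$.

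For general $k$, let $\xi=(\sqrt{\nu_s})_s$. We write the off-diagonal part of $\xi\xi^\top$ as $F+N$, where $F$ contains the far pairs and $N$ the near pairs.

*Step 3: $\|F\|\le1.65\beta$.* For a module with $\mu_a=\tau_g$, a telescoping sum gives
$$\sum_{s:\ \omega_s\ge\mu_a}\frac{\nu_s\mu_a}{\omega_s}=q\tau_g\sum_{s\ge g}\Big(\frac1{\tau_s}-\frac1{\tau_{s+1}}\Big)\le q.\tag{8}$$
Consider a word $(s_0,\dots,s_n)$ whose consecutive indices are far. Choose consecutive lower vertices with rates $\omega_{s_0},\dots,\omega_{s_n}$, and let $a_0,\dots,a_n$ be their modules. Consecutive modules are distinct, and the two end vertices have excess at most $\kappa$. Therefore
$$\prod_{t<n}M_{a_ta_{t+1}}\ge\frac1\kappa\prod_{t=0}^n\frac{\omega_{s_t}}{\mu_{a_t}},$$
which we rewrite as
$$\prod_{t=0}^n\nu_{s_t}\le\kappa\prod_{t<n}M_{a_ta_{t+1}}\prod_{t=0}^n\frac{\nu_{s_t}\mu_{a_t}}{\omega_{s_t}}.$$
We sum over all these words, grouping them by their sequence of modules. By (8) and (6),
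$$\xi^\top F^n\xi\le\kappa q^{n+1}\,\mathbf 1^\top M^n\mathbf 1\le k\kappa\,q^{n+1}\beta^{n+1}.$$

Let $\psi\ge0$ be a unit Perron vector of $F$. Since $n$ is even, $\xi^\top F^n\xi\ge\|F\|^n(\xi^\top\psi)^2$. Since $F\le\xi\xi^\top$ entrywise, $(\xi^\top\psi)^2\ge\|F\|$. Hence $\|F\|\le(k\kappa)^{1/(n+1)}q\beta\le1.65\beta$.

*Step 4: $\|N\|\le4.2\beta$.* Let $u_s=1-1/\sigma_s$, so that $\nu_s=\sigma_su_s$ and $u_s\le2(1-\sigma_s^{-1/2})$. For a near pair $s<t$, we have $\sigma_s\sigma_t\le q\beta^2\tau_{s+1}/\tau_t$. Thus
$$N_{st}\le\sqrt q\,\beta\,\sqrt{u_su_t}\,\sqrt{\tau_{s+1}/\tau_t}.$$
For each $s$, telescoping gives
$$\sum_{t>s}u_t\sqrt{\frac{\tau_{s+1}}{\tau_t}}\le2\sqrt{\tau_{s+1}}\sum_{t>s}\big(\tau_t^{-1/2}-\tau_{t+1}^{-1/2}\big)\le2,$$
$$\sum_{t<s}u_t\sqrt{\frac{\tau_{t+1}}{\tau_s}}\le\frac2{\sqrt{\tau_s}}\sum_{t<s}\big(\tau_{t+1}^{1/2}-\tau_t^{1/2}\big)\le2.$$
It follows that $N\sqrt u\le4\sqrt q\,\beta\sqrt u$. As $N$ is symmetric and nonnegative, $\|N\|\le4\sqrt q\,\beta\le4.2\beta$.

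*Step 5: conclusion.* Let $R=6\beta$, so that $\|F+N\|\le R$. For disjoint index sets $I,J$, the corresponding block of $F+N$ is $\xi_I\xi_J^\top$. Hence
$$\Big(\sum_{s\in I}\nu_s\Big)\Big(\sum_{s\in J}\nu_s\Big)\le R^2.\tag{9}$$
Recall that $\kappa\le\prod_s(1+\nu_s)$, with at most $k$ factors. Let $\nu=\max_s\nu_s$. By (7), $\nu\le R^2$.

Suppose first that $\nu\le R$. If a partial sum of the $\nu_s$ exceeds $R$, the first one to do so is at most $2R$, and by (9) the remaining terms add up to at most $R$. So $\sum_s\nu_s\le3R$, and the arithmetic-geometric mean inequality gives $\kappa\le(1+3R/k)^k$.

Suppose now that $R<\nu\le R^2$. By (9), the other terms add up to at most $R^2/\nu$. Thus
$$\kappa\le(1+\nu)\Big(1+\frac{R^2}{(k-1)\nu}\Big)^{k-1}.$$
The logarithm of the right-hand side is convex in $\ln\nu$, so it suffices to bound it at the two endpoints. At $\nu=R$, the right-hand side is at most $(1+2R/k)^k$. At $\nu=R^2$, it is at most
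$$e(1+R^2)\le(1+2R)^2\le(1+4R/k)^k.$$

In all cases $\kappa\le(1+4R/k)^k$, that is, $\Phi\le4R=24\beta$. $\blacksquare$

The second obstruction is present even with equal rates. It comes from the accumulation of losses along the tree, and takes the form of a Kraft inequality.

**Theorem 3.** *Consider a network $\dot x=(-I+\varepsilon E)x$, where $\varepsilon>0$ and $E$ is symmetric with zero diagonal blocks. Suppose that a hierarchy carries a certificate, and that $\|E_{ST}\|\ge1$ for any two children $S,T$ of the same module. Then $\varepsilon\ln m<1$.*

*Proof:* Let $y_S=(1-\lambda_S)/\varepsilon$. By Lemma 3, $y_S\ge0$ at the leaves. For a module $P$ with children $S_a$, inequality (4) gives
$$\sum_{a\ne b}z_az_b\le\sum_a(y_P-y_{S_a})z_a^2\qquad\text{for all }z\ge0.$$
In particular $y_P\ge y_{S_a}$. Taking $z_a=1/(1+y_P-y_{S_a})$ and adding $\sum_az_a^2$ to both sides, we get $(\sum_az_a)^2\le\sum_az_a$. Hence $\sum_az_a\le1$.

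Since $1/(1+t)\ge e^{-t}$ for $t\ge0$, we obtain $e^{y_P}\ge\sum_ae^{y_{S_a}}$. At the root, this gives $y\ge\ln m$. But the root has a positive rate, so $y<1/\varepsilon$. $\blacksquare$

This theorem explains why the hierarchy must be chosen for the network. Given any binary hierarchy, order its leaves so that every module is an interval, and let $E$ be the adjacency matrix of the chain in this order. Then $r<2\varepsilon$, and the given hierarchy fails for $\varepsilon=1/\ln m$. It therefore loses a factor of at least $\frac12\ln m$.

On the same chain, the hierarchy that first separates the even positions from the odd ones loses nothing. Both modules are internally uncoupled and have rate $1$, and in the Euclidean norm both gains equal $r$.

### 3.4 The Price of Hierarchy

We can now answer the question of the introduction.

**Theorem 4.** *Let $k\ge2$, $\kappa\ge1$, $d\ge1$ and $\Phi=k(\kappa^{1/k}-1)$. Then*
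$$\max\Big\{1,\frac\Phi{72}\Big\}\le H^A_k(\kappa)\le4\Phi+9,$$
$$\max\Big\{1,\frac\Phi{72},\ln(d+1)\Big\}\le H^B_k(\kappa,d)\le4\Phi+32\log_2d+105 .$$
*For pairwise composition, $\frac13\sqrt\kappa\le H^A_2(\kappa)\le4\sqrt\kappa$ and $H^A_2(1)\le3$.*

*Proof:* For the upper bounds, we choose $j$ in Theorem 1.

- If $\ln\kappa\ge k$, take $j=k$. Then $K=\kappa^{1/k}\ge e$, and $(k+2)K\le2k\frac e{e-1}(K-1)\le4\Phi$.
- Otherwise, take $j=\max(1,\lceil\ln\kappa\rceil)\le k$. Then $\kappa^{1/j}\le e$, and $(j+2)\kappa^{1/j}\le e(\ln\kappa+3)\le4\Phi+9$.

The upper bounds for pairwise composition follow with $j=2$ and $j=1$.

For the lower bounds, a network with loop gain $r$ and no certificate shows that the price is at least $1/r$. The network $\dot x_1=x_2-x_1$, $\dot x_2=x_1-x_2$ has $r=1$. It has no certificate, because it has distinct equilibria. This gives the bound $1$.

For $\kappa>1$, Theorem 2 shows that the ladder has no certificate when $\varepsilon>24/\Phi$, while $r\le3\varepsilon$. This gives the bound $\Phi/72$ for both types. For $k=2$ it gives $\frac13\sqrt{\kappa/q}$, and we let $q\to1$.

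Finally, take $m=d+1$ subsystems with states $x_i=(x_{il})_{l\ne i}\in\mathbb R^d$, and define $(Ex)_{il}=x_{li}$. The matrix $E$ is a symmetric permutation matrix with zero diagonal blocks. Thus $\dot x=(-I+\varepsilon E)x$ is of type B, with $r=\varepsilon$. Moreover, $\|E_{ST}\|=1$ for any two disjoint modules. By Theorem 3, no hierarchy carries a certificate when $\varepsilon=1/\ln(d+1)$. $\blacksquare$

The lower bounds concern certificates in the sense of Definition 3, where a module is summarized by a single rate. They make no claim about richer summaries, such as frequency-dependent gains. The upper bounds are existence results, and we have not studied the cost of computing the hierarchies.

## 4 Conclusions

We have measured the loss incurred by composing bisimulation functions in stages. With a freely chosen hierarchy and at most $k$ modules per step, the worst-case loss relative to the flat test has order $1+k(\kappa^{1/k}-1)$, for networks of any size. For linearly coupled subsystems contracting in the Euclidean norm, the comparison with the operator norm test adds a term of order $\log d$. The optimal constants remain to be found.

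For the analog circuits that motivated [2], the results suggest a rule for choosing modules. One should separate the time scales first, and then keep strongly coupled components apart until the late stages of the composition.

## References

[1] A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control*, 52(5), 2007.

[2] A. Girard. A composition theorem for bisimulation functions. Technical note, 2007; arXiv, 2013.

[3] S. Dashkovskiy, H. Ito and F. Wirth. On a small gain theorem for ISS networks in dissipative Lyapunov form. *European J. Control*, 17, 2011.

[4] M. Rungger and M. Zamani. Compositional construction of approximate abstractions of interconnected control systems. arXiv:1507.05014.

[5] C. Gatke, J. D. Schiller and M. A. Müller. Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems. arXiv:2604.07081.

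[6] M. Ikeda and D. D. Šiljak. Hierarchical Liapunov functions. *J. Math. Anal. Appl.*, 112, 1985.

[7] T. Ström. On logarithmic norms. *SIAM J. Numer. Anal.*, 12, 1975.

[8] G. Russo, M. di Bernardo and E. D. Sontag. A contraction approach to the hierarchical analysis and design of networked systems. *IEEE Trans. Automat. Control*, 58(5), 2013.

[9] A. Ponomarev. Compositional small-gain and small-phase stability analysis. arXiv:2606.14745.

[10] L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1, 1966.

[11] K. Berman, H. Halpern, V. Kaftal and G. Weiss. Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory*, 11, 1988.

[12] M. Ravichandran and N. Srivastava. Asymptotically optimal multi-paving. arXiv:1706.03737.

[13] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

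[14] A. J. Schwenk. Tight bounds on the spectral radius of asymmetric nonnegative matrices. *Linear Algebra Appl.*, 75, 1986.
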